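# Read-once algorithms for random graphs with a planted partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random graph on $n$ vertices with a uniformly random planted bipartition. Edges have probability $p$ inside the classes and $r$ across them, where $p$ and $r$ are known and bounded away from 0 and 1. We study algorithms that examine pairs of vertices adaptively, each at most once, and have $s$ bits of memory, where $2n\le s\le n^2/\log^{100}n$. We show that their threshold for approximately recovering the partition is $|r-p|=\Theta(n^{-1/2}\log^{1/4}(n^2/s))$. In particular, for fixed $\delta>0$ and $s\le n^{2-\delta}$, no such algorithm improves by more than a constant factor on the threshold of the Euler circuit method of Bollobás and Scott.

## 1 Introduction

Random graphs with a planted partition are a standard test for Max Cut and Min Bisection algorithms. We divide $n$ vertices into two classes and join pairs independently, with probability $p$ inside a class and probability $r$ across the classes. The difficulty of finding the classes is governed by $\Delta=|r-p|$. Throughout this paper, $p$ and $r$ are known to the algorithm and are bounded away from 0 and 1.

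When the whole graph can be stored, the problem is well understood. For classes of equal size, exact recovery becomes possible when $\Delta$ has order $\sqrt{\log n/n}$ (see Boppana [2] and Mossel, Neeman and Sly [13]). Finding a partition that is correlated with the planted one becomes possible when $\Delta$ has order $1/\sqrt n$ (see Deshpande, Abbe and Montanari [4]).

Bollobás and Scott [1] gave a simple algorithm for exact recovery. It cuts the vertex set into $M=\Theta(\sqrt{\log n})$ pieces and visits them along an Euler circuit of $K_M$. Each piece is partitioned by a majority vote over the preceding one. The circuit supplies the $\Theta(\log n)$ rounds needed to amplify a chance imbalance, and gives each round fresh edges. It was introduced to make the rounds independent, but it has another consequence. Apart from its last step, the algorithm never examines a pair of vertices twice, and it remembers almost nothing of what it has seen. Is this the most economical way to read a graph once? An algorithm might hope to do better by remembering much more, or by using its observations to decide where to look next.

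There is a good deal of work on limited memory when the algorithm has no control over the order of its input. Mitliagkas, Caramanis and Jain [11] found a planted direction in a stream of vectors, using a logarithmic factor more samples than are needed offline. Yun, Lelarge and Proutiere [19] approximately recovered planted partitions from a stream of columns with linear memory, again losing a logarithmic factor. Memory lower bounds for streams were proved by Kapralov, Khanna and Sudan [10] for Max Cut, by Dudeja and Hsu [5] for tensor problems, and by Garg, Hastings, Pabbaraju and Sharan [6] for planted bicliques and sparse signals.

Less is known when the algorithm chooses what to examine. Simchowitz, El Alaoui and Recht [17] showed that $\Omega(\log n)$ matrix–vector products are needed to find a rank-one signal of constant strength in a Gaussian matrix. Kacham and Woodruff [9] proved that $\Omega(\log(n^2/k)/\log\log n)$ rounds are needed if each round consists of $k$ linear measurements. These results restrict the operations applied to the input, rather than the memory. Garg, He and Papakonstantinou [7] used the planted partition model to prove a lower bound of $\Omega(n/\Delta^2)$ adaptive queries with unlimited memory. They obtained larger bounds for a related problem with random queries and $o(\sqrt n)$ memory.

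In this paper we answer the question above, up to a constant factor, for a uniformly random bipartition. We allow any algorithm that has $s$ bits of memory and examines no pair twice. It may be fully adaptive, and its running time is not restricted. For $2n\le s\le n^2/\log^{100}n$, the threshold is
$$\Delta=\Theta\left(\frac{\log^{1/4}(n^2/s)}{\sqrt n}\right).$$
Above a large multiple of this value, all but $o(n)$ vertices can be placed correctly. Below a small multiple, every such algorithm misplaces $(1/2-o(1))n$ vertices with high probability. Thus the threshold stays at order $(\log n)^{1/4}/\sqrt n$, strictly between the two classical thresholds, as the memory grows from $2n$ to $n^{2-\delta}$. In this range it is attained by majority voting along an Euler circuit. For $\Delta\le1/\log n$ above the threshold, we also determine the order of the number of pairs that must be examined.

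The upper bound is a short adaptation of [1] and of block power iteration. Our main contribution is the lower bound. It is natural to try to bound the growth of the algorithm's information about the partition. However, information that is concentrated on a few vertices can be multiplied cheaply by reading their rows. We therefore subtract from the information the leading term of its single-vertex contributions. The remainder controls the fourth moments of the biases of the vertices. We show that, up to a small additive error, it can only double in the course of $c\Delta^{-4}$ observations.

The algorithms and results are stated in section 2, and section 3 contains the lemmas that we need. The upper bound is proved in section 4 and the lower bound in section 5. Logarithms are natural unless a base is shown, $n$ is assumed to be large, and we make no attempt to optimize constants.

We leave open the constant in the threshold. Our results also do not cover sparse graphs, or algorithms that may return to a pair.

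## 2 The algorithms, and a matching lower bound

A deterministic *read-once algorithm with $s$ bits of memory* has at most $2^s$ states, one of which is initial. Each final state is labelled with an output. Every other state names a pair of vertices to *probe*, and has a successor for each of the two possible answers. On no input may a pair be probed twice. In other words, the algorithm is a read-once branching program of size at most $2^s$. A randomized algorithm is a deterministic one chosen at random, independently of the input.

We write the planted partition as $\sigma\in\{-1,1\}^n$. The names of the classes are immaterial, so an output $x\in\{-1,1\}^n$ *misplaces* $(n-|\langle x,\sigma\rangle|)/2$ vertices. We call $\sigma$ *uniform* if it is uniformly distributed either over all of $\{-1,1\}^n$ or over all bisections.

It is convenient to work in the *sign model with parameter $\theta$*. Here the answers are signs $Y_{uv}=Y_{vu}\in\{-1,1\}$, independent given $\sigma$, with
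$$\mathbb E(Y_{uv}\mid\sigma)=\theta\sigma_u\sigma_v .$$
This costs only a constant factor. Suppose that $p,r\in[\epsilon,1-\epsilon]$, and put $\bar p=(p+r)/2$.

- Given an adjacency entry $A_{uv}$ and any $\theta\le\Delta/2$, draw a sign with mean $2\theta(A_{uv}-\bar p)/(p-r)$. This produces the sign model.
- Given the sign model with $\theta=\Delta/(2\epsilon)\le1$, declare $uv$ an edge with probability $\bar p+(p-r)Y_{uv}/(2\theta)$. This produces the random graph.

Neither conversion needs any memory or any extra probes.

We shall write $\Lambda=\log(n^2/s)$, and usually assume that
$$2n\le s\le n^2/\log^{100}n. \tag{1}$$

The idea of both algorithms is that a fresh $b\times b$ array of signs, with $b$ a large multiple of $\theta^{-2}$, is enough to double the correlation between a vector and $\sigma$. An Euler circuit fits $L$ such arrays into $O(b\sqrt L)$ vertices. Let $b$ be the least odd integer with $b\ge10^4\theta^{-2}$. For disjoint sets $S$ and $T$, write $Y[S,T]$ for the matrix $(Y_{uv})_{u\in S,v\in T}$. The first algorithm is that of [1], with minor changes.

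**Algorithm A** (Majority($h$))**.**

**Input:** *Signs with parameter $\theta$, and a positive integer $h$.*
**Output:** *A bipartition.*

Step 0. Set $L=2\lceil\log_2n\rceil$.

Step 1. Let $M$ be the least positive odd integer with $\binom M2\ge L$. Take disjoint sets $T_1,\dots,T_M$ of size $b$, and a set $W$ of size $hb$ disjoint from them. Let $S_0,\dots,S_L$ be the sets $T_j$ met in the first $L$ steps of an Euler circuit of $K_M$.

Step 2. Let $x_0$ be the all-ones vector on $S_0$. For $i=1,\dots,L$, let $x_i=\operatorname{sgn}(Y[S_i,S_{i-1}]x_{i-1})$. Let $y=\operatorname{sgn}(Y[W,S_L]x_L)$.

Step 3. Give each $v\notin W\cup S_L$ the sign of $\sum_{u\in W}Y_{vu}y_u$. Break ties, and label $W\cup S_L$, arbitrarily.

With more memory we can shorten the circuit by following many starting vectors at once. This is block power iteration (see Gu [8] and the discussion in [9]).

**Algorithm B** (Subspace($h,s$))**.**

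**Input:** *Signs with parameter $\theta$, a positive integer $h$ and a memory bound $s$.*
**Output:** *A bipartition.*

Step 0. Set $k=\min\{b,\lfloor s/(n\log^3n)\rfloor\}$ and $L=\lceil\log_2(b/k)\rceil$.

Step 1. Choose $S_0,\dots,S_L$ and $W$ as in Algorithm A.

Step 2. Let $X_0$ consist of the first $k$ columns of the identity matrix on $S_0$. For $i=1,\dots,L$, let $X_i=Y[S_i,S_{i-1}]X_{i-1}$. Let $X'=Y[W,S_L]X_L$. Choose $z$ to maximize $|X'z|$ subject to $|X_Lz|=1$, and let $y=X'z$. (If $X_L=0$, let $y=0$.)

Step 3. Finish as in Algorithm A.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Suppose that (1) holds, that $n\theta^2\ge C_1\sqrt\Lambda$ and $\theta\le1/\log n$, and that $h\le\theta\sqrt n$. Run Algorithm A if $s\le n^{3/2}$, and Algorithm B otherwise. The algorithm is read-once, uses at most $s$ bits of memory, and makes $O(\Lambda\theta^{-4}+hn\theta^{-2})$ probes. For every $\sigma$, with probability $1-o(1)$ it misplaces at most $(e^{-100h}+o(1))n$ vertices.*

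Our main result shows that the term $\Lambda\theta^{-4}$ cannot be avoided.

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Suppose that $s\ge n$ and $n\theta^2\le\log n$, and that $\sigma$ is uniform. If $x$ is the output of a read-once algorithm for the sign model that has $s$ bits of memory and makes at most $q$ probes, then*
$$\mathbb E\left(\frac{\langle x,\sigma\rangle}{n}\right)^2\le C_2\,e^{C_2q\theta^4}\left(\frac{s}{n^2}\right)^{1/6}\log^9n. \tag{2}$$

If (1) holds, then $\Lambda\to\infty$ and the right side of (2) is at most
$$C_2\exp(C_2q\theta^4-\Lambda/14). \tag{3}$$
Since there are only $\binom n2$ pairs to probe, we obtain the threshold.

**Corollary 3.** *For every $\epsilon>0$ there are $c,C>0$ such that the following holds. Consider a random graph with a uniform planted bipartition and $p,r\in[\epsilon,1-\epsilon]$, and suppose that (1) holds.*

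*(i) If $\Delta\ge C\Lambda^{1/4}/\sqrt n$, then some read-once algorithm with $s$ bits of memory misplaces $o(n)$ vertices with probability $1-o(1)$.*

*(ii) If $\Delta\le c\Lambda^{1/4}/\sqrt n$, then every read-once algorithm with $s$ bits of memory misplaces $(1/2-o(1))n$ vertices with probability $1-o(1)$.*

*Proof.* For (i), pass to the sign model with $n\theta^2=C_1\sqrt\Lambda$, and apply Theorem 1 with $h=\lfloor\theta\sqrt n\rfloor$. For (ii), apply Theorem 2 with $\theta=\Delta/(2\epsilon)$ and $q=\binom n2$. If $c$ is small, then (3) tends to 0. □

Part (ii) extends to any fixed number of classes, chosen independently and uniformly for each vertex. Given classes $V_i$ and $V_j$, condition on the set $V_i\cup V_j$, on the other classes, and on all pairs not inside $V_i\cup V_j$. Theorem 2, applied inside this set, shows that any set output by the algorithm meets $V_i$ and $V_j$ in numbers that differ by $o(n)$, with high probability.

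Above the threshold we can count the probes.

**Corollary 4.** *In the setting of Corollary 3, suppose that $C\Lambda^{1/4}/\sqrt n\le\Delta\le1/\log n$. Consider read-once algorithms with $s$ bits of memory that misplace at most $n/100$ vertices with probability at least $1/2$. The least worst-case number of probes made by such an algorithm is*
$$\Theta_\epsilon\left(\frac{\log(n^2/s)}{\Delta^4}+\frac n{\Delta^2}\right).$$

*Proof.* The upper bound is Theorem 1 with $\theta=\Delta/2$ and $h=1$. For the lower bound, take $\theta=\Delta/(2\epsilon)$. Each probe gives at most $\theta^2$ nats of information about $\sigma$, so Fano's inequality yields $q=\Omega(n\theta^{-2})$, as in [7]. If $n\theta^2>\log n$, this is enough, because $\Lambda\le\log n$. Otherwise (3) gives $q=\Omega(\Lambda\theta^{-4})$ as well. □

## 3 Lemmas

We begin with some standard estimates. If $Y_1,\dots,Y_b$ are independent signs and $a\in\mathbb R^b$ is a unit vector, then Hoeffding's inequality states that, for $t\ge0$,
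$$\mathbb P\Big(\sum a_i(Y_i-\mathbb EY_i)\ge t\Big)\le e^{-t^2/2}. \tag{4}$$
If $\sum Y_i$ has variance $\beta^2$, then the Berry–Esseen inequality (see [14]) shows that its distribution function is within $1.6/\beta$ of the corresponding normal one.

**Lemma 5.** *Let $Y$ be an $a\times b$ matrix of independent signs, where $a\ge b$. Then $\|Y-\mathbb EY\|\le8\sqrt a$ with probability at least $1-2e^{-3a}$.*

*Proof.* Take $1/4$-nets of the two unit spheres, of sizes at most $9^a$ and $9^b$. The norm is at most twice the maximum of $|x^T(Y-\mathbb EY)y|$ over these nets. By (4), this maximum exceeds $4\sqrt a$ with probability at most $2\cdot81^ae^{-8a}$. □

We write $H$ for entropy and $I$ for mutual information, and use their basic properties freely (see [3]). A sign with mean $x$ has entropy $\log2-\phi(x)$, where $\phi(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$. Thus
$$\frac{x^2}2+\frac{x^4}{12}\le\phi(x)\le\frac{x^2}2+x^4. \tag{5}$$
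If $Y$ is a sign, then Pinsker's inequality gives
$$I(X;Y\mid Z)\ge\tfrac12\,\mathbb E\big(\mathbb E(Y\mid X,Z)-\mathbb E(Y\mid Z)\big)^2. \tag{6}$$

The next lemma is the pinning lemma of Montanari [12] and of Raghavendra and Tan [15].

**Lemma 6.** *Let $\sigma\in\{-1,1\}^n$ and $X$ be random variables taking finitely many values, and let $K$ be a positive integer. There is a fixed set $U$ of fewer than $K$ vertices such that*
$$\sum_{u,v}\mathbb E\operatorname{Cov}(\sigma_u,\sigma_v\mid X,\sigma_U)^2\le2n^2/K.$$

*Proof.* For any vertices $v,u_1,\dots,u_K$, the chain rule gives
$$\sum_{j=1}^KI(\sigma_v;\sigma_{u_j}\mid X,\sigma_{u_1},\dots,\sigma_{u_{j-1}})\le\log2.$$
Averaging over all choices, we find a set $U$ of fewer than $K$ vertices with $\sum_{u,v}I(\sigma_u;\sigma_v\mid X,\sigma_U)\le n^2/K$. By Pinsker's inequality, the squared covariance of two signs is at most twice their mutual information. □

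The remaining two lemmas deal with adaptivity. Suppose that
$$n\theta^2\le\log n,\qquad N\le n^2/\log^{16}n.$$
Let $(\mathcal H_i)_{i=0}^N$ be a filtration of a finite probability space. Let $u_1v_1,\dots,u_Nv_N$ be distinct random pairs of vertices, with $u_iv_i$ determined by $\mathcal H_{i-1}$. Let $\xi_i$ be $\mathcal H_i$-measurable, with
$$\mathbb E(\xi_i\mid\mathcal H_{i-1})=0,\qquad|\xi_i|\le1+\theta.$$
The sequence may end early, provided that $\mathcal H_{i-1}$ determines whether it has an $i$th term. Missing terms are omitted from all sums and updates.

Let $J_i$ be the $n\times n$ matrix with ones in positions $(u_i,v_i)$ and $(v_i,u_i)$, and zeros elsewhere. Put $\eta=n^{-2/5}$, and call a matrix $R$ *tame* if every entry of $R-I_n$ has absolute value at most $\eta$. Set $R_0=I_n$. If $R_{i-1}$ is tame, let
$$R_i=R_{i-1}+\theta\xi_iR_{i-1}J_iR_{i-1},$$
and otherwise let $R_i=R_{i-1}$. This is a martingale of symmetric matrices, so $\mathbb ER_N=I_n$. It is designed so that its inverse is close to a Bethe Hessian (see [16]) of the graph formed by the pairs $u_iv_i$.

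**Lemma 7.** *With probability at least $1-n^{-2}$, all the matrices $R_i$ are tame.*

*Proof.* Fix vertices $x$ and $y$, possibly equal. We have $(R_i-I_n)_{xy}=\sum_{j\le i}c_j\xi_j$, where $c_j$ is determined by $\mathcal H_{j-1}$. Writing $R=R_{j-1}$ and $uv=u_jv_j$, we have
$$c_j=\theta(R_{xu}R_{vy}+R_{xv}R_{uy})$$
if $R$ is tame, and $c_j=0$ otherwise. Let $V_i=\sum_{j\le i}c_j^2$, and note that $V_N\le n^2$.

For each real $t$, the sequence $\exp(t\sum_{j\le i}c_j\xi_j-2t^2V_i)$ is a supermartingale. Hence, for $z>0$,
$$\mathbb P\big(\exists i:\ V_i\le z,\ (R_i-I_n)_{xy}^2\ge z\log^2n\big)\le2e^{-(\log^2n)/8}.$$
Apply this to every $x,y$ and every $z=2^j/n\le2n^2$ with $j\ge0$. With probability at least $1-n^{-2}$, we get
$$(R_i-I_n)_{xy}^2\le(2V_i+1/n)\log^2n\quad\text{for all }i,x,y, \tag{7}$$
where $V_i$ depends on $x$ and $y$.

The rest of the argument is deterministic. Fix an outcome satisfying (7), and consider the graph formed by all the pairs $u_iv_i$. Write $d_x$ for its degrees and $\sim$ for adjacency. Put $\ell=\log^4n$ and $w_x=1+\ell d_x/n$. Then $1\le w_x\le2\ell$ and, since $N\le n^2/\ell^4$,
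$$\sum_{v\sim x}w_v\le d_x+\frac{2\ell N}n\le\frac{nw_x}\ell. \tag{8}$$
We show by induction on $i$ that
$$(R_i-I_n)_{xy}^2\le\ell w_xw_y/n\quad\text{for all }x,y. \tag{9}$$
This implies that $R_i$ is tame, as $4\ell^3/n\le\eta^2$.

Suppose that (9) holds before time $i$. Then $(R_j)_{xy}^2\le2\delta_{xy}+\ell w_xw_y/n$ for $j<i$. Because the pairs are distinct, we may sum over ordered adjacent pairs $(u,v)$ to obtain
$$V_i\le2\theta^2\sum_{u\sim v}\Big(2\delta_{xu}+\frac{\ell w_xw_u}n\Big)\Big(2\delta_{vy}+\frac{\ell w_vw_y}n\Big).$$
Expand the product. The term with two deltas contributes at most 4 to the sum. Each term with one delta contributes at most $2w_xw_y$, by (8). The last term contributes at most $8N\ell^4w_xw_y/n^2\le8w_xw_y$. Thus $V_i\le32\theta^2w_xw_y$, and (7) gives
$$(R_i-I_n)_{xy}^2\le(64\log n+1)(\log^2n)\,w_xw_y/n\le\ell w_xw_y/n.\qquad\square$$

**Lemma 8.** *For every random vector $m\in[-1,1]^n$ on the same probability space,*
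$$\mathbb E\sum_i\Big(2\theta\xi_im_{u_i}m_{v_i}-\theta^2(m_{u_i}^2+m_{v_i}^2)\Big)\le\mathbb E|m|^2-|\mathbb Em|^2+n^{2/3}.$$

Note that $m$ may depend in any way on the whole sequence.

*Proof.* Suppose that $R=R_{i-1}$ is tame and positive definite, and let $B=\theta\xi_iR^{1/2}J_iR^{1/2}$. The principal submatrix of $R$ on $\{u_i,v_i\}$ has norm at most $1+2\eta$, so $\|B\|\le2\theta$. Therefore $R_i=R^{1/2}(I_n+B)R^{1/2}$ is positive definite. By induction, every $R_i$ is positive definite, whether or not it is tame.

In the positive semidefinite order, we have $(I_n+B)^{-1}\preceq I_n-B+B^2/(1-2\theta)$. So, when $R$ is tame,
$$R_i^{-1}\preceq R^{-1}-\theta\xi_iJ_i+\frac{\theta^2\xi_i^2}{1-2\theta}J_iRJ_i.$$
Now $m^TJ_iRJ_im\le(1+2\eta)(m_{u_i}^2+m_{v_i}^2)$ and $\theta=o(\eta)$. It follows that
$$m^TR_i^{-1}m\le m^TR_{i-1}^{-1}m-2\theta\xi_im_{u_i}m_{v_i}+(1+3\eta)\theta^2(m_{u_i}^2+m_{v_i}^2).$$
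Let $X$ be the sum in the statement of the lemma. If all the $R_i$ are tame, then summing over $i$ gives
$$X\le|m|^2-m^TR_N^{-1}m+6\eta\theta^2N.$$
Put $a=\mathbb Em$. Since $R_N$ is positive definite, $m^TR_N^{-1}m\ge2\langle m,a\rangle-a^TR_Na$, and so
$$X\le|m|^2-2\langle m,a\rangle+a^TR_Na+6\eta\theta^2N. \tag{10}$$

For every outcome, $X\le n^2$ and the right side of (10) is at least $-n$. By Lemma 7, the outcomes on which (10) fails therefore cost at most 2 in expectation. Since $\mathbb ER_N=I_n$, we conclude that
$$\mathbb EX\le\mathbb E|m|^2-|a|^2+6\eta\theta^2N+2,$$
and $6\eta\theta^2N+2\le n^{2/3}$. □

## 4 Proof of Theorem 1

Fix $\sigma$, and put $g=\theta\sqrt b$. Then $g\ge100$ and $b\ge\log^2n$. For a set $S$, let $\tau_S=\sigma_S/\sqrt{|S|}$. The *correlation* of a nonzero vector $x$ on $S$ is $\gamma(x)=\langle x,\tau_S\rangle/|x|$.

We need one claim for each algorithm. We state both, deduce the theorem, and then prove them.

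**Claim 1.** *In Algorithm A, $|\gamma(y)|\ge1/2$ with probability $1-o(1)$.*

**Claim 2.** *In Algorithm B, $y\ne0$ and $|\gamma(y)|\ge1/2$ with probability $1-o(1)$.*

*Proof of Theorem 1.* In both cases $L=O(\Lambda)$. For Algorithm A this holds because $\Lambda\ge\frac12\log n$, and for Algorithm B because $\Lambda\ge100\log\log n$. Thus $Mb=O(\sqrt\Lambda\,\theta^{-2})$, which is at most $n/2$ if $C_1$ is large. Also $|W|=O(\sqrt n/\theta)=o(n)$, so Step 1 can be carried out. An Euler circuit repeats no edge, so no pair is probed twice. The number of probes is at most $Lb^2+n|W|$.

Algorithm A stores two sign vectors of length $o(n)$, some counters and its output, which need fewer than $2n$ bits. Algorithm B stores two matrices at a time. Each has at most $nk$ entries, which are integers of absolute value at most $n^{L+1}$. In Step 3 it keeps $X_L$ and $X'$, which determine $y$, together with one row of signs and its output. So it uses $O(nk\log^2n)=o(s)$ bits.

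Now condition on $y$, and suppose that $|\gamma(y)|\ge1/2$. Replacing $\sigma$ by $-\sigma$ if necessary, we may assume that $\gamma(y)\ge1/2$. For $v\notin W\cup S_L$, the sum $\sigma_v\sum_uY_{vu}y_u$ has mean at least $\theta|y|\sqrt{hb}/2$. By (4), it fails to be positive with probability at most $e^{-g^2h/8}\le e^{-100h}$. These events are independent for different $v$, and $|W\cup S_L|=o(n)$. The result follows from the claims. □

The proof of Claim 1 is a simple case of the amplification argument in [1].

*Proof of Claim 1.* Write $S_{L+1}=W$, $x_{L+1}=y$ and $\gamma_i=\gamma(x_i)$. Given the first $i$ rounds, the signs $\sigma_vx_{i+1}(v)$, for $v\in S_{i+1}$, are independent and identically distributed. Each is the sign of a sum of $b$ independent signs, and this sum has mean $\theta b\gamma_i$ and variance $b(1-\theta^2)$.

Suppose that $\gamma_i\ge1/\sqrt b$, and put $\gamma'=\min\{\gamma_i,1/4\}$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen inequality, the conditional mean of $\gamma_{i+1}$ is at least
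$$2\Phi(g\gamma_i)-1-4/\sqrt b\ \ge\ \min\{45\gamma_i,0.9\}-4/\sqrt b\ \ge\ 3\gamma'.$$
So, by (4),
$$\gamma_{i+1}\ge\min\{2\gamma_i,1/2\} \tag{11}$$
with failure probability at most $e^{-b\gamma'^2/2}$. The same holds with all signs reversed.

Fix $a\ge1$. Whatever has happened so far, comparison with fair signs shows that $|\gamma_{i+1}|\ge a/\sqrt b$ with probability bounded below in terms of $a$ alone, for $i<L$. Hence, with probability $1-o(1)$, this occurs in one of the first $L/2$ rounds. Consider the first such round, and assume by symmetry that the correlation is positive. The probability that (11) fails at any later round is at most
$$\sum_{j\ge0}e^{-4^ja^2/2}+(L+1)e^{-b/32}.$$
If it never fails, then $\gamma(y)\ge1/2$, since at least $\log_2n$ rounds remain. The second term is $o(1)$, and the first tends to 0 as $a\to\infty$. □

*Proof of Claim 2.* Let $x_0$ agree with $\sigma$ on the first $k$ vertices of $S_0$ and vanish elsewhere, and let $x_i=Y[S_i,S_{i-1}]x_{i-1}$. Then $x_i$ lies in the column space of $X_i$. Write $\gamma_i=\gamma(x_i)$, so that $\gamma_0=\sqrt{k/b}$.

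Suppose that $\gamma_i\ge\frac12\sqrt{k/b}$, and rescale so that $|x_i|=1$. We have
$$Y[S_{i+1},S_i]=g\sqrt b\,\tau_{S_{i+1}}\tau_{S_i}^T+Z,$$
where $Z$ has mean zero and is independent of $x_i$. By Lemma 5 and (4), with failure probability $O(e^{-k/2})$ we have $\|Z\|\le8\sqrt b$ and $|\tau_{S_{i+1}}^TZx_i|\le\sqrt k\le2\gamma_i\sqrt b$. In that case
$$\gamma_{i+1}\ge\frac{(g-2)\gamma_i}{g\gamma_i+8}\ge\min\{2\gamma_i,1/2\}.$$
Since $k\ge\log^2n$, it follows that $\gamma_L\ge1/2$ with probability $1-o(1)$.

Similarly, $Y[W,S_L]=g\sqrt{|W|}\,\tau_W\tau_{S_L}^T+Z'$, where $\|Z'\|\le8\sqrt{|W|}$ with probability $1-o(1)$. The unit vector $x_L/|x_L|$ is one of the candidates for $X_Lz$ in Step 2. Hence
$$|y|\ge(g/2-8)\sqrt{|W|}\ge42\sqrt{|W|}.$$
On the other hand, $y$ is the image of a unit vector under $Y[W,S_L]$, so it lies within $8\sqrt{|W|}$ of the line spanned by $\tau_W$. Therefore $|\gamma(y)|\ge1/2$. □

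## 5 Proof of Theorem 2

By averaging, we may assume that the algorithm is deterministic. We may also assume that $1\le q\le\binom n2$. Put
$$N=\lfloor n^2/\log^{16}n\rfloor,\qquad K=\lceil(sn)^{1/3}\log n\rceil,$$
and divide the probes into $T=\lceil q/N\rceil\le\log^{16}n$ consecutive *blocks* of length $N$.

We define a *record* $F_t$ of the first $t$ blocks, beginning with a constant $F_0$. The records are used only in the analysis, and the algorithm does not see them. Let $Y=(Y_1,\dots,Y_N)$ be the answers in block $t$. If the algorithm halts before the $i$th probe of the block, we set $Y_i=0$ and omit $i$ from all sums over probes. Apply Lemma 6 with $X=(F_{t-1},Y)$ to obtain a set $U$, and let
$$F=(F_{t-1},\sigma_U),\qquad\mu=\mathbb E(\sigma\mid F,Y).$$
Thus
$$\sum_{u,v}\mathbb E\operatorname{Cov}(\sigma_u,\sigma_v\mid F,Y)^2\le2n^2/K. \tag{12}$$
Let $D$ consist of the state of the algorithm at the end of the block, together with the integers $\lfloor n^2\mu_v\rfloor$ for all vertices $v$. Finally, let $F_t=(F,D)$.

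Note that $D$ is a function of $(F,Y)$, and that $H(D)=O(s\log n)$. Each record contains the previous one, so the vectors
$$m^{(t)}=\mathbb E(\sigma\mid F_t)$$
form a martingale. Since $m^{(t)}=\mathbb E(\mu\mid F_t)$, and $D$ confines each $\mu_v$ to an interval of length $n^{-2}$, we have
$$|m^{(t)}_v-\mu_v|\le n^{-2}\quad\text{for all }v. \tag{13}$$

We measure progress by
$$\Psi_t=n\log2-H(\sigma\mid F_t)-\tfrac12\,\mathbb E|m^{(t)}|^2.$$
As $\sigma$ is uniform, $\Psi_0\le\log(n+1)$. We also define
$$Q_t=\mathbb E\sum_{uv}\big(m^{(t)}_um^{(t)}_v\big)^2,$$
where the sum is over the pairs probed in block $t$.

The proof rests on three claims. The first shows that $\Psi_t$ controls the biases of the vertices.

**Claim 3.** $\sum_v\mathbb E(m_v^{(t)})^4\le12\Psi_t$.

The second is the main step. The terms of degree two in the biases cancel, so a probe contributes significantly only if both of its ends are biased.

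**Claim 4.** $\Psi_t\le\Psi_{t-1}+3\theta^2Q_t+O(K)$.

The third bounds the contribution of any short run of blocks.

**Claim 5.** *If $t<t'$ and $(t'-t)N\le(200\theta^2)^{-2}$, then $\theta^2(Q_{t+1}+\dots+Q_{t'})\le\Psi_{t'}/6$.*

*Proof of Theorem 2.* Since $n\theta^2\le\log n$, we have $N\le(200\theta^2)^{-2}$. We can therefore group the blocks into $O(1+q\theta^4)$ runs, each satisfying the hypothesis of Claim 5. For a run from $t$ to $t'$, Claims 4 and 5 give $\Psi_{t'}\le\Psi_t+\Psi_{t'}/2+O(KT)$, and so
$$\Psi_{t'}\le2\Psi_t+O(KT).$$
It follows that
$$\frac{\Psi_T}n\le e^{O(1+q\theta^4)}\frac{KT}n\le e^{O(1+q\theta^4)}\left(\frac s{n^2}\right)^{1/3}\log^{17}n. \tag{14}$$

Let $F$, $Y$ and $\mu$ refer to the last block. The output $x$ is determined by $(F,Y)$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle x,\sigma\rangle^2=\mathbb E\langle x,\mu\rangle^2+\mathbb E\sum_{u,v}x_ux_v\operatorname{Cov}(\sigma_u,\sigma_v\mid F,Y)\le n\,\mathbb E|\mu|^2+n^2\sqrt{2/K}.$$
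By (13) and Claim 3, $\mathbb E|\mu|^2\le\sqrt{12n\Psi_T}+1$. Also $K^{-1/2}\le n^{-1/3}\le(s/n^2)^{1/6}$. Hence (2) follows from (14). □

We now prove the claims.

*Proof of Claim 3.* By the subadditivity of entropy,
$$n\log2-H(\sigma\mid F_t)\ge\sum_v\mathbb E\phi(m_v^{(t)}).$$
Now apply the first inequality in (5). □

*Proof of Claim 4.* We use the notation of block $t$, and write $m=m^{(t)}$ and $Y_{<i}=(Y_1,\dots,Y_{i-1})$. Since $H(\sigma_U)\le K$,
$$\Psi_t-\Psi_{t-1}\le K+I(\sigma;D\mid F)-\tfrac12\big(\mathbb E|m|^2-\mathbb E|m^{(t-1)}|^2\big). \tag{15}$$
As $D$ is a function of $(F,Y)$,
$$I(\sigma;D\mid F)=I(\sigma;Y\mid F)-I(\sigma;Y\mid F,D). \tag{16}$$
The first term on the right is the information in the block, and the second is the part of it that the record discards. We shall show that they nearly cancel.

In a term with index $i$, we write $uv$ for the $i$th pair probed in the block. Both this pair and the event that the probe is made are determined by $(F,Y_{<i})$. The pair has not been probed before, and $F$ is a function of $\sigma$ and the answers in earlier blocks. Therefore, whenever the probe is made,
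$$\mathbb E(Y_i\mid\sigma,F,Y_{<i})=\theta\sigma_u\sigma_v. \tag{17}$$
By the chain rule, (5) and the fact that $N\theta^4\le1$,
$$I(\sigma;Y\mid F)\le\mathbb E\sum_i\phi(\theta)\le\mathbb E\sum_i\frac{\theta^2}2+1. \tag{18}$$

For the second term of (16), put
$$\bar Y_i=\mathbb E(Y_i\mid F,D,Y_{<i}),\qquad f_i=(\sigma_u-m_u)(\sigma_v-m_v).$$
Note that $f_i$ is a function of $(\sigma,F,D,Y_{<i})$. We apply the chain rule, then (6), and then the inequality $z^2/2\ge\theta f_iz-\theta^2f_i^2/2$. This gives
$$I(\sigma;Y\mid F,D)\ge\mathbb E\sum_i\Big(\theta(Y_i-\bar Y_i)f_i-\frac{\theta^2}2f_i^2\Big). \tag{19}$$

To evaluate the right side, let
$$\pi_i=m_um_v,\qquad\kappa_i=\operatorname{Cov}(\sigma_u,\sigma_v\mid F,Y).$$
Then $\mathbb E\sum_i\pi_i^2=Q_t$. Since the pairs are distinct, (12) gives
$$\mathbb E\sum_i\kappa_i^2\le n^2/K. \tag{20}$$
Using (13) and the identity $(\sigma_u-m_u)^2=1-m_u^2-2m_u(\sigma_u-m_u)$, we find that
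$$\begin{aligned}
\mathbb E(\sigma_u\sigma_v\mid F,Y)&=\pi_i+\kappa_i+O(n^{-2}),\\
\mathbb E(f_i\mid F,Y)&=\kappa_i+O(n^{-2}),\\
\mathbb E(f_i^2\mid F,Y)&=1-m_u^2-m_v^2+\pi_i^2+4\pi_i\kappa_i+O(n^{-2}).
\end{aligned} \tag{21}$$
The first two of these equations, together with (17), give
$$\mathbb E\sum_iY_if_i=\mathbb E\sum_iY_i(\sigma_u\sigma_v-\pi_i)+O(1)=\mathbb E\sum_i(\theta-Y_i\pi_i)+O(1).$$
Since $\bar Y_i$ is a function of $(F,Y)$, we also have $\mathbb E\sum_i\bar Y_if_i=\mathbb E\sum_i\bar Y_i\kappa_i+O(1)$.

Now let
$$\rho_i=\mathbb E(\sigma_u\sigma_v\mid F,Y_{<i}),\qquad\xi_i=Y_i-\theta\rho_i.$$
Substitute the preceding estimates into (19), and subtract the result from (18). The constant terms $\theta^2/2-\theta^2+\theta^2/2$ cancel, and we are left with
$$I(\sigma;D\mid F)\le E_1+E_2+E_3+O(1), \tag{22}$$
where
$$\begin{aligned}
E_1&=\mathbb E\sum_i\Big(\theta\xi_im_um_v-\frac{\theta^2}2(m_u^2+m_v^2)\Big),\\
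E_2&=\theta^2\,\mathbb E\sum_i\Big(\rho_i\pi_i+\frac{\pi_i^2}2+2\pi_i\kappa_i\Big),\\
E_3&=\theta\,\mathbb E\sum_i\bar Y_i\kappa_i.
\end{aligned}$$
(The negative term in $E_1$ plays the part of the Onsager correction in the free energy of Thouless, Anderson and Palmer [18].) We bound the three terms in turn.

For $E_1$, condition on $F$. By (17), $\mathbb E(\xi_i\mid F,Y_{<i})=0$, and clearly $|\xi_i|\le1+\theta$. So Lemma 8 applies, with the filtration generated by the answers. Averaging over $F$ and using Jensen's inequality, we get
$$2E_1\le\mathbb E|m|^2-\mathbb E|\mathbb E(m\mid F)|^2+n^{2/3}\le\mathbb E|m|^2-\mathbb E|m^{(t-1)}|^2+K. \tag{23}$$

For $E_2$, Jensen's inequality and the first equation of (21) give
$$\mathbb E\sum_i\rho_i^2\le2\,\mathbb E\sum_i(\pi_i^2+\kappa_i^2)+O(1).$$
We have $\rho_i\pi_i\le(\rho_i^2+\pi_i^2)/2$ and $2\pi_i\kappa_i\le\pi_i^2+\kappa_i^2$. Hence, by (20),
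$$E_2\le3\theta^2Q_t+2\theta^2n^2/K+O(1)=3\theta^2Q_t+O(K). \tag{24}$$

The bound on the memory is used only for $E_3$. By (6) and the chain rule,
$$\tfrac12\,\mathbb E\sum_i(\bar Y_i-\theta\rho_i)^2\le I(D;Y\mid F)\le H(D).$$
Thus $\mathbb E\sum_i\bar Y_i^2\le4H(D)+2\theta^2N=O(s\log n)$. By (20) and the Cauchy–Schwarz inequality,
$$E_3=O\Big(\theta n\sqrt{s\log n/K}\Big)=O\Big(\sqrt{sn/K}\,\log n\Big)=O(K). \tag{25}$$

The claim follows on substituting (22)–(25) into (15). □

*Proof of Claim 5.* Let $P$ be the set of pairs probed in blocks $t+1,\dots,t'$, and let $\hat m_v=\max_{j\le t'}|m_v^{(j)}|$. No pair is probed twice, so
$$Q_{t+1}+\dots+Q_{t'}\le\mathbb E\sum_{uv\in P}\hat m_u^2\hat m_v^2.$$
For every outcome, the Cauchy–Schwarz inequality gives
$$\sum_{uv\in P}\hat m_u^2\hat m_v^2\le\Big(|P|\sum_{u<v}\hat m_u^4\hat m_v^4\Big)^{1/2}\le\frac1{200\sqrt2\,\theta^2}\sum_v\hat m_v^4.$$
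By Doob's maximal inequality and Claim 3,
$$\sum_v\mathbb E\hat m_v^4\le(4/3)^4\cdot12\Psi_{t'}\le38\Psi_{t'}.$$
Since $38/(200\sqrt2)<1/6$, the claim follows. □
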